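# Converse Master Stability and Undecidability of Network Design for Delay-Coupled Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Master stability functions reduce the design of synchronizable networks to the placement of eigenvalues. We show that no such design theory can cover all delay-coupled networks with heterogeneous indegrees. We construct smooth limit-cycle oscillators in $\mathbb R^4$, coupled linearly through one variable with a delay of half their period, whose characteristic equation contains any prescribed noncommutative polynomial in the degree and adjacency matrices. Two results on the linear stability of identical synchronization follow. First, every strongly connected network with distinct indegrees is, for some oscillator, the only network of at most its size that synchronizes, up to relabeling and arbitrarily small changes of the weights. Second, no algorithm decides whether a given oscillator of this kind synchronizes on some network of unrestricted size. This holds even under the promise that either an unweighted undirected graph synchronizes at a specified rate, or no nonnegatively weighted directed network synchronizes. The second result uses the undecidability theorem behind the disproof of the Aldous–Lyons conjecture.

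---

*Introduction*—Which network best synchronizes a given oscillator? For instantaneous diffusive coupling, the master stability function (MSF) turns this into a question about Laplacian eigenvalues [1], and the optimal networks can be described with little reference to the oscillator [2]. With delayed coupling, a similar reduction holds when all indegrees are equal [3]. Barioni, Montanari, and Motter [4] identified the difficulty in the general case: the degree matrix $\Delta$ and the adjacency matrix $A$ no longer combine into a Laplacian. They extended the MSF to networks for which the two matrices can be triangularized together. Their numerical optimization of Stuart–Landau and laser networks favored heterogeneous master–slave structures, and related work traces the benefits of heterogeneity to the mixing of modes [5].

The goal set out in Ref. [4] is a general framework that characterizes heterogeneous delay-coupled networks, including the optimal ones. Such a framework might take the form of a structural rule valid for all oscillators. Failing that, it might be an algorithm that takes an oscillator and finds its best network.

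In this Letter, we prove that neither exists, already for smooth four-dimensional oscillators with linear coupling through one variable. Stability is known to be undecidable for switched linear systems [6] and polynomial vector fields [7], as is the spectral gap of quantum lattices [8]. In our setting, the isolated oscillator is stable and each individual network can be analyzed by finite linear algebra. The undecidability comes from the choice of the network. Our main external input is a theorem of Bowen, Chapman, Lubotzky, and Vidick [9,10], which builds on Ref. [11]. We also use the three-register simulation of formulas due to Ben-Or and Cleve [12]. Noninvasive delayed feedback, half-period delays, and time-modulated gains are familiar from control [13–15].

*Delay-coupled networks and their stability*—A *network* is a nonnegative $M\times M$ matrix $A$ with $M\ge2$. It may be directed and may have self-loops. We write $d_j=\sum_kA_{jk}$, $\Delta=\operatorname{diag}(d_j)$, and $L=\Delta-A$. Thus $\operatorname{tr}L$ is the total weight of the links between distinct nodes. Measuring time in units of the delay, we consider

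$$
\dot{\mathbf x}_j(t)=\mathbf f(\mathbf x_j(t))+\sum_{k=1}^MA_{jk}\,H\big[\mathbf x_k(t-1)-\mathbf x_j(t)\big],\qquad \mathbf x_j\in\mathbb R^4, \tag{1}
$$

where $H=\mathbf e_1\mathbf e_2^\top$ feeds the second variable into the first equation.

An oscillator $\mathbf f$ is *admissible* if it is $C^\infty$ and has an exponentially stable limit cycle $\mathbf x^*$ of period 2 whose second component has period 1. The coupling then vanishes on the cycle, so $\mathbf x_1=\dots=\mathbf x_M=\mathbf x^*$ is an exact solution on every network. Let $\Lambda(A)$ be the largest real part of its Floquet exponents, after removing one copy of the zero exponent due to time translation. The network *synchronizes* if $\Lambda(A)<0$. This implies orbital asymptotic stability, while $\Lambda(A)>0$ implies instability [16].

For undirected networks, design is simple if either the delay or the heterogeneity is removed. Without delay, the variational equation splits along the eigenvectors of $L$. With equal indegrees, it splits along those of $A$. In both cases, the uniform mode and any one other mode can be reproduced by a two-node network, with self-loops in the second case. Two nodes therefore do as well as any number.

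The reduction of Ref. [4] allows unequal indegrees, but not in a strongly connected network. Indeed, if $A$ and $\Delta$ are simultaneously triangularizable, the eigenvalues of $A+t\Delta$ are affine in $t$. The Perron eigenvalue is analytic in $t$ and hence affine. Its slopes at $t=\pm\infty$ are $\max_j d_j$ and $\min_j d_j$, so these agree. We now examine what happens beyond these cases.

*Programmable characteristic equations*—The basic construction is the following.

**Theorem 1.** *Let $P(X,Y)$ be a real polynomial in two noncommuting variables, let $q$ be a real polynomial with $q(0)=0$, and let $\mu>0$. There is an admissible oscillator such that, on every network, the nonzero Floquet multipliers are exactly the numbers $w^{-2}$, counted with multiplicity, where $w$ runs over the zeros of*

$$
\chi(w)=\det\Theta(w)\,\prod_{j=1}^M\Big[\big(1-\tfrac w2\big)^2-\tfrac w2\,q(d_j)\Big], \tag{2}
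$$

$$
\Theta(w)=(1-w)\big(1-\tfrac w2\big)I-\mu w\,P(\Delta,wA)\,(\Delta-wA).
$$

*For rational data, $\mathbf f$ is specified by a finite list of instructions computable from $(P,q,\mu)$, and it can be evaluated to any precision.*

The proof is in the Supplemental Material (SM), Sec. SI. The delay enters in a simple way. Signals of period 1 experience the network through $\Delta-wA$, whereas signals that change sign after one time unit experience it through $\Delta+wA$. The oscillator thus has separate access to $\Delta$ and $A$, and it multiplies them in a prescribed order as it travels around its cycle.

By Theorem 1, $\Lambda(A)$ is the largest value of $-\log|w|$ over the zeros of $\chi(w)/(1-w)$. The product in Eq. (2) acts as a filter on the indegrees:

- If $q(d_j)>1/2$, the $j$th factor has a zero in $(0,1)$, so $\Lambda>0$.
- If $|q(d_j)|<1/12$, that factor has no zero in $|w|\le3/2$.

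The determinant is controlled by two lemmas, proved in SM, Sec. SII. Their constants do not depend on $M$ or $q$, and they are computable when the data are rational.

**Lemma 1.** *Given $P$ and $D$, there is $\mu_0>0$ with the following property for $0<\mu\le\mu_0$. Every network with indegrees at most $D$ and*

$$
\operatorname{tr}[P(\Delta,A)L]\ge\tfrac12\operatorname{tr}L>0
$$

*has $\Lambda(A)>0$.*

**Lemma 2.** *Given $P$, $D$, $R$, and $\gamma\in(0,1]$, there is $\mu_0\in(0,1/2]$ with the following property for $0<\mu\le\mu_0$. Suppose that:*

1. *$\|\Delta\|_2,\|A\|_2\le D$, and $|q(d_j)|<1/12$ for all $j$;*
2. *zero is a simple eigenvalue of $L$, and $J=-P(\Delta,A)L$ is a positive multiple of $L$;*
3. *$\zeta I+J$ is invertible and $\|\zeta(\zeta I+J)^{-1}\|_2\le R$ whenever $\zeta\ne0$ and $\operatorname{Re}\zeta\ge-\gamma$.*

*Then $\Lambda(A)\le-\log(1+\mu\gamma)$.*

If $\operatorname{tr}L=0$, the nodes are decoupled and $w=1$ is a multiple zero of $\chi$, so the network does not synchronize.

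*A converse to master stability*—Call two networks *similar* if one invertible matrix conjugates $\Delta$ to $\Delta'$ and $A$ to $A'$. Similar networks have conjugate variational equations, and hence the same $\Lambda$ for every oscillator. Call a network *generating* if $\Delta$ and $A$ generate the algebra of all real $M\times M$ matrices. Generating networks are strongly connected, since otherwise a proper coordinate subspace would be invariant. For them, similarity is the only constraint on stability at a given size.

**Theorem 2.** *Let $\mathcal K$ be a compact set of generating networks with $M$ nodes, and let $\mathcal K'$ be a closed set of networks with at most $M$ nodes. Some admissible oscillator synchronizes on every member of $\mathcal K$ and on no member of $\mathcal K'$ if and only if no member of $\mathcal K$ is similar to a member of $\mathcal K'$.*

*Proof.* Necessity was noted above. For sufficiency, let $D$ bound the indegrees on $\mathcal K$ and put $q(d)=(d/2D)^4$. This filter destabilizes every network with an indegree above $2D$, and it satisfies $q(d_j)\le 1/16$ on $\mathcal K$. The members of $\mathcal K'$ with indegrees at most $2D$ form a compact set $\mathcal K''$.

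Fix $A\in\mathcal K$ and $B\in\mathcal K''$. The polynomials in $(X,Y)$ that vanish on the degree and adjacency matrices of $B$ form an ideal. Their values on $A$ form an ideal of the full matrix algebra. If this ideal were zero, the representation given by $A$ would be a simple module over the algebra generated by $B$. It would then be a composition factor of the faithful module given by $B$. Since $B$ has at most $M$ nodes, the two networks would be similar. Hence some polynomial $e$ equals $I$ on $A$ and $0$ on $B$.

By Formanek's theorem [17], there is a noncommutative polynomial with no constant term whose values on $M\times M$ matrices are scalar and not all zero. Padding with zeros shows that it vanishes on smaller matrices. Substitute for its variables polynomials $eP_i$, with the $P_i$ chosen so that its value on $A$ is nonzero. The resulting polynomial is scalar on all networks with at most $M$ nodes and takes different values on $A$ and $B$.

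By compactness, finitely many such polynomials map $\mathcal K$ and $\mathcal K''$ to disjoint compact subsets of a Euclidean space. The Weierstrass theorem combines them into a polynomial $P$ whose scalar value is at most $-1$ on $\mathcal K$ and at least $1$ on $\mathcal K''$. For small $\mu$, Lemma 1 shows that no member of $\mathcal K''$ synchronizes.

On $\mathcal K$, zero is a simple eigenvalue of $L$, and all other eigenvalues have positive real part. By compactness, the hypotheses of Lemma 2 hold with uniform constants. Thus all members of $\mathcal K$ synchronize for small $\mu$. ∎

**Corollary 1.** *Let $A_0$ be strongly connected, with $M$ distinct indegrees, and let $\epsilon>0$. Some admissible oscillator synchronizes on $A_0$ and, among networks with at most $M$ nodes, only on $M$-node networks within $\epsilon$ of a relabeling of $A_0$.*

*Proof.* Polynomials in $\Delta$ give the projections onto single nodes, and paths then give all matrix units. So $A_0$ is generating. After relabeling, a network similar to $A_0$ is conjugate to it by a diagonal matrix. That matrix is scalar, because both Laplacians have kernel spanned by $(1,\dots,1)^\top$. Apply Theorem 2 with $\mathcal K=\{A_0\}$ and with $\mathcal K'$ the complement of the open $\epsilon$-neighborhood of the relabelings of $A_0$. ∎

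The hypothesis holds for almost every weight matrix. At a given size, therefore, no feature such as master–slave organization, sparsity, or nonreciprocity is favorable for all oscillators.

*Undecidability of network optimization*—When the number of nodes is also free, the design problem has no algorithmic solution.

**Theorem 3.** *There is an algorithm that takes a Turing machine $\mathcal T$ and returns an admissible oscillator, specified as in Theorem 1, and a rational $\kappa>0$, with the following properties.*

1. *If $\mathcal T$ halts, there are arbitrarily large connected, undirected, unweighted graphs without self-loops for which $\Lambda\le-\kappa$.*
2. *If $\mathcal T$ does not halt, no network synchronizes. Moreover, $\Lambda(A)>0$ for every network, of any size and with any nonnegative weights, that has a link between distinct nodes.*

The proof is in SM, Sec. SIII. Indegrees serve as colors, and colored paths encode permutations. The theorem of Refs. [9,10] supplies local rules that some finite system of permutations obeys everywhere if $\mathcal T$ halts. Otherwise, every such system violates the rules on a fixed fraction of its points. The main step is to convert these rules into the trace inequality of Lemma 1. It must hold for all nonnegative matrices, with no assumption of symmetry or normality.

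**Corollary 2.** *Let $\mathcal N$ be any class of networks containing the connected simple graphs. For the oscillators of Theorem 1 with rational data:*

1. *no algorithm decides whether some member of $\mathcal N$ synchronizes;*
2. *no algorithm computes $\inf_{A\in\mathcal N}\Lambda(A)$ to a prescribed accuracy;*
3. *no computable function of $(P,q,\mu)$ bounds the size of the smallest synchronizing network, when there is one.*

*Proof.* An algorithm as in (1), or as in (2) with accuracy $\kappa/3$, would decide halting. For (3), Eq. (2) expresses the existence of a synchronizing network of a given size as a first-order sentence over the reals. Such sentences are decidable [18], so a computable bound would also decide halting. ∎

*Conclusion*—Delay separates the degree matrix from the adjacency matrix, and a four-dimensional oscillator can use this separation to evaluate arbitrary polynomials in the pair. As a result, almost any network can be singled out among those of its size, and the existence of a synchronizing network of unrestricted size is undecidable. These statements concern the admissible class as a whole. The oscillators are constructed for the purpose, depend on the instance, and are smooth but not analytic. Nothing here contradicts the findings of Ref. [4] for Stuart–Landau oscillators and lasers. Our results show that any proof of a design principle for those systems must use their particular structure.

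**References**

[1] L. M. Pecora and T. L. Carroll, Phys. Rev. Lett. **80**, 2109 (1998).

[2] T. Nishikawa and A. E. Motter, Phys. Rev. E **73**, 065106 (2006).

[3] C.-U. Choe, T. Dahms, P. Hövel, and E. Schöll, Phys. Rev. E **81**, 025205 (2010).

[4] A. E. D. Barioni, A. N. Montanari, and A. E. Motter, Generalized master stability of heterogeneous delay-coupled networks, arXiv:2608.10076 (2026).

[5] A. N. Montanari, P. Zanin, and A. E. Motter, Disorder-promoted stability, arXiv:2609.25226 (2026).

[6] V. D. Blondel and J. N. Tsitsiklis, Syst. Control Lett. **41**, 135 (2000).

[7] M. Korda, Lyapunov stability of polynomial vector fields is undecidable, arXiv:2609.22058 (2026).

[8] T. S. Cubitt, D. Perez-Garcia, and M. M. Wolf, Nature **528**, 207 (2015).

[9] L. Bowen, M. Chapman, A. Lubotzky, and T. Vidick, The Aldous–Lyons conjecture I: Subgroup tests, arXiv:2408.00110.

[10] L. Bowen, M. Chapman, and T. Vidick, The Aldous–Lyons conjecture II: Undecidability, arXiv:2501.00173.

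[11] Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, MIP\*=RE, arXiv:2001.04383.

[12] M. Ben-Or and R. Cleve, SIAM J. Comput. **21**, 54 (1992).

[13] K. Pyragas, Phys. Lett. A **170**, 421 (1992).

[14] H. Nakajima and Y. Ueda, Phys. Rev. E **58**, 1757 (1998).

[15] J. Sieber, Generic stabilizability for time-delayed feedback control, arXiv:1508.05671.

[16] J. K. Hale and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations* (Springer, 1993).

[17] E. Formanek, J. Algebra **23**, 129 (1972).

[18] A. Tarski, *A Decision Method for Elementary Algebra and Geometry* (University of California Press, 1951).

[19] J. Friedman, Mem. Amer. Math. Soc. **195**, no. 910 (2008); C. Bordenave, Ann. Sci. Éc. Norm. Supér. **53**, 1393 (2020).

---

# SUPPLEMENTAL MATERIAL

## SI. Construction of the oscillators

This section proves Theorem 1.

**Coordinates around the cycle.** Let $\theta\in\mathbb R/2\mathbb Z$ and $\xi\in\mathbb R^3$. Take smooth functions of $\theta$: a scalar $a$ of period 1, vectors $b,c,g\in\mathbb R^3$, and a $3\times3$ matrix $F$. Assume that $b$ and $c$ are nowhere zero and everywhere orthogonal. Consider

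$$
\dot\theta_j=1+g(\theta_j)\cdot\xi_j,\qquad
\dot\xi_j=F(\theta_j)\xi_j+b(\theta_j)\sum_kA_{jk}\big[o_k(t-1)-o_j(t)\big], \tag{S1}
$$

where $o_j=a(\theta_j)+c(\theta_j)\cdot\xi_j$. The map

$$
x_1=\frac{b\cdot\xi}{|b|^2},\qquad x_2=a+c\cdot\xi,\qquad x_3+ix_4=\exp\big[(b\times c)\cdot\xi+i\pi\theta\big]
$$

is a diffeomorphism onto $\mathbb R^2\times(\mathbb C\setminus\{0\})$. It sends the direction $b$ to $\mathbf e_1$, so Eq. (S1) takes the form (1). Cutting off $\mathbf f$ near $x_3=x_4=0$ extends it smoothly to $\mathbb R^4$. The cycle $\theta=t$, $\xi=0$ has period 2, and its second component $a(t)$ has period 1.

Collect the phase perturbations of all nodes in $r_0\in\mathbb R^M$, and the three components of the $\xi_j$ in $r_1,r_2,r_3\in\mathbb R^M$. We call these vectors *registers*. With $i,k\in\{1,2,3\}$, the variational equation is

$$
\dot r_0=\sum_kg_kr_k,\qquad
\dot r_i=\sum_kF_{ik}r_k+b_i\big[Ay(t-1)-\Delta y(t)\big],\qquad
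y=a'r_0+\sum_kc_kr_k. \tag{S2}
$$

**Instructions.** A *program* is a finite list of instructions from the table below. Each instruction has an index $i\in\{1,2,3\}$, and $k\in\{1,2,3\}$ differs from $i$. Here $\alpha$ is real, $\sigma=\pm1$, and $r^-$ is the value of a register at the same point of the program one time unit earlier.

| | Instruction | Realization on the slot $\mathcal I$ |
|---|---|---|
| (a) | $r_i\leftarrow r_i+\alpha(\Delta r_k-\sigma Ar_k^-)$ | $\int_{\mathcal I}c=-\alpha\mathbf e_k$, $\ \int_{\mathcal I+1}c=-\sigma\alpha\mathbf e_k$ |
| (b) | $r_i\leftarrow r_i+\alpha(\Delta r_0-Ar_0^-)$ | $\int_{\mathcal I}a'=-\alpha$ |
| (c) | $r_i\leftarrow r_i+\alpha r_k$ | $\int_{\mathcal I}F_{ik}=\alpha$ |
| (d) | $r_i\leftarrow r_i/2$ | $\int_{\mathcal I}F_{ii}=-\log2$ |
| (e) | $r_0\leftarrow r_0+\alpha r_k$ | $\int_{\mathcal I}g_k=\alpha$ |

We require the coefficients $\alpha$ of the instructions (b) to sum to zero, so that $a$ has period 1.

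For a program of length $n$, divide $[0,1]$ into $2n$ equal slots, alternately *instruction slots* and *transfer slots*. Divide $[1,2]$ in the same way. The functions $F$, $g$, and $a'$ have period 1. They vanish except for the entries listed in the table, which are multiples of a fixed smooth bump inside the slot.

To choose $b$ and $c$, we use an elementary fact. Two points of a punctured plane can be joined by a smooth path in the punctured plane that is constant near its ends and has any prescribed integral against a given positive weight. To see this, take a path that pauses at each of the four coordinate directions, and add nonnegative bumps in those directions during the pauses. This recipe is explicit.

*Transfer slots.* Between consecutive instructions with indices $i$ and $i'$, taken cyclically, choose $k\notin\{i,i'\}$ and set $c=\mathbf e_k$ on both $\mathcal I$ and $\mathcal I+1$. On each of these intervals, let $b$ join its neighboring values within $\mathbf e_k^\perp\setminus\{0\}$, with zero integral. Then $y=r_k$ is constant during the slot, and so is $y(t-1)$. The net change of every register is zero.

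*Instruction slots.* Set $b=\mathbf e_i$ on $\mathcal I$ and $b=\sigma\mathbf e_i$ on $\mathcal I+1$, with $\sigma=1$ except in (a). Let $c$ join its neighboring values within $\mathbf e_i^\perp\setminus\{0\}$. In (a), its integrals are given in the table. In (b)–(e), it has zero integral on both intervals. In (d), this integral is taken with the weight $\exp\int_t^{\rm end}F_{ii}$.

During an instruction slot, only $r_i$ changes, together with $r_0$ in case (e). The output $y$ involves no register that changes. Equation (S2) can therefore be integrated directly, and it performs the listed instruction on both $\mathcal I$ and $\mathcal I+1$. For example, in (a), the increment of $r_i$ on $\mathcal I+1$ is

$$
\sigma\big[A(-\alpha r_k^-)-\Delta(-\sigma\alpha r_k)\big]=\alpha(\Delta r_k-\sigma Ar_k^-).
$$

All the functions are smooth, and $b$ and $c$ are nonzero and orthogonal throughout.

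**Floquet multipliers.** Let $v_m^0,\dots,v_m^{2n}$ be the registers at the slot boundaries in $[m,m+1]$, and let $V_m$ collect them. For a solution starting at time 0 and for $m\ge1$, we have

$$
v_m^0=v_{m-1}^{2n},\qquad v_m^l=G_lv_m^{l-1}+G_l'v_{m-1}^{l-1},
$$

with matrices independent of $m$. Thus $V_m=BV_{m-1}$ for a constant matrix $B$. Block elimination gives

$$
\det(I-wB)=\det\big(I-w\mathcal M(w)\big),\qquad
\mathcal M(w)=(G_{2n}+wG_{2n}')\cdots(G_1+wG_1').
$$

Let $\Phi_1$ map a history on $[-1,0]$ to $V_0$. Whatever the history, the output $y$ on $[0,1]$ is a fixed linear function of $V_0$, because it involves only registers that are constant in each slot. Use this function to define $y$ for an arbitrary $V_0$, and let $\Phi_2$ map $V_0$ to the resulting solution on $[1,2]$, started from $v_0^{2n}$.

The monodromy operator is then $\Phi_2\Phi_1$, while $\Phi_1\Phi_2=B^2$. These two operators have the same nonzero eigenvalues with the same algebraic multiplicities. Hence the nonzero multipliers are the numbers $w^{-2}$ with $\det(I-w\mathcal M(w))=0$.

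**The program.** In $\mathcal M(w)$, each instruction acts with $r^-$ replaced by $wr$. Write $X=\Delta$ and $Y=wA$. Instructions (a) and (c) give the operation $r_i\leftarrow r_i+Zr_k$ for every $Z$ in the span of $1,X,Y$. Sums are obtained by concatenation. Products are obtained as in Ref. [12]: for distinct $i,j,k$, the sequence

$$
r_j\leftarrow r_j-Z'r_k,\qquad r_i\leftarrow r_i-Zr_j,\qquad r_j\leftarrow r_j+Z'r_k,\qquad r_i\leftarrow r_i+Zr_j
$$

adds $ZZ'r_k$ to $r_i$ and restores $r_j$. By induction, every polynomial $Z(X,Y)$ is available between any two of $r_1,r_2,r_3$.

The same sequence with $k=0$ and $Z'=X-Y$ adds $p\,r_0$ to $r_1$, where $p=\mu P(X,Y)(X-Y)$. It uses two instructions (b), with opposite coefficients. Now run the following program:

1. Add $p\,r_0$ to $r_1$, add $r_1$ to $r_0$, and halve $r_1$.
2. Add $q(X)r_2$ to $r_3$, add $r_3$ to $r_2$, and halve $r_2$ and $r_3$.

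The result is

$$
\mathcal M(w)=\begin{pmatrix}I+p&I\\p/2&I/2\end{pmatrix}\oplus\frac12\begin{pmatrix}I+q(\Delta)&I\\q(\Delta)&I\end{pmatrix}.
$$

Taking Schur complements gives $\det(I-w\mathcal M(w))=\chi(w)$. For an isolated oscillator, this equals $(1-w)(1-w/2)^3$, so the cycle is exponentially stable. ∎

## SII. Sign of the stability exponent

Write $p(w)=P(\Delta,wA)(\Delta-wA)$, so that $p(1)=P(\Delta,A)L$. Let $\|\cdot\|_\infty$ be the maximum absolute row sum. Since $\sum_{j,k}|L_{jk}|=2\operatorname{tr}L$, every matrix $Z$ satisfies

$$
|\operatorname{tr}(ZL)|\le2\|Z\|_\infty\operatorname{tr}L. \tag{S3}
$$

**Proof of Lemma 1.** Put

$$
\rho(w)=\frac{w}{(1-w)(1-w/2)},\qquad p_0(w)=(1-w)P(\Delta,w\Delta)\Delta.
$$

On the circle $|w-1|=1/2$, we have $|\rho|\le12$ and $\|p\|_\infty,\|p_0\|_\infty\le C_0$, where $C_0$ depends only on $P$ and $D$. Assume $24\mu C_0\le1$. Then

$$
\log\det(I-\mu\rho p)=-\sum_{m\ge1}\frac{(\mu\rho)^m}{m}\operatorname{tr}p^m
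$$

is single-valued on the circle. By the argument principle, $\det\Theta$ has exactly $M$ zeros $w_1,\dots,w_M$ inside it. Integration by parts gives

$$
\sum_{k=1}^M\log w_k=\sum_{m\ge1}\frac{\mu^m}{m}\,\frac1{2\pi i}\oint\rho^m\operatorname{tr}(p^m)\,\frac{dw}{w}. \tag{S4}
$$

The term $m=1$ equals $-2\mu\operatorname{tr}p(1)$.

Because $\rho p_0$ is holomorphic inside the circle, we may replace $p^m$ by $p^m-p_0^m$ in the other terms. Now $p_0$ is obtained from $p$ by replacing each $A$ with $\Delta$. So $p-p_0$ is a sum of a bounded number of terms $ZLZ'$ with bounded $\|Z\|_\infty$ and $\|Z'\|_\infty$. Telescoping and using Eq. (S3), we get

$$
|\operatorname{tr}(p^m-p_0^m)|\le C_1mC_0^{m-1}\operatorname{tr}L,
$$

with $C_1$ depending only on $P$ and $D$. Consequently,

$$
\sum_k\log|w_k|\le-2\mu\operatorname{tr}[P(\Delta,A)L]+C_2\mu^2\operatorname{tr}L\le(-\mu+C_2\mu^2)\operatorname{tr}L.
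$$

For $\mu<1/C_2$, some $w_k$ lies inside the unit circle, and $\Lambda>0$. ∎

**Proof of Lemma 2.** Consider $|w|\le1+\mu\gamma\le3/2$. The indegree factors of $\chi$ have no zeros there. Also, $|1-w/2|\ge1/4$ and $\|p(w)\|_2$ is bounded, so $\Theta(w)$ is invertible unless $|1-w|\le C_3\mu$.

In the remaining region, write

$$
\Theta(w)=(1-w)G(w)+\mu J,\qquad
G(w)=\big(1-\tfrac w2\big)I-\mu\,\frac{wp(w)-p(1)}{1-w}.
$$

The matrix $G$ is polynomial in $w$, and $\|2G-I\|_2\le C_4\mu$ in this region. Set $\zeta=(1-w)/(2\mu)$, so that $\operatorname{Re}\zeta\ge-\gamma/2$. Then

$$
\Theta(w)=\mu\,(\zeta I+J)\big[I+\zeta(\zeta I+J)^{-1}(2G-I)\big].
$$

The bracket is holomorphic at $\zeta=0$, because zero is a simple eigenvalue of $J$. It is invertible when $RC_4\mu<1$. Thus the only zero of $\chi$ in $|w|\le1+\mu\gamma$ is a simple zero at $w=1$. ∎

## SIII. Reduction from the halting problem

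This section proves Theorem 3.

**The external theorem.** We use Main Theorem II of Ref. [9] together with Theorem 1.1 of Ref. [10], in the following form.

*An algorithm takes a Turing machine $\mathcal T$ and returns a finite nonempty set $S$, a finite set $K$ of nontrivial words in the free group on $S$, a family $\mathcal A$ of subsets of $K$, and a rational $\lambda>0$. In a right action of the free group on a finite set, call a point $x$ good if $\{\omega\in K:x\omega=x\}\in\mathcal A$. If $\mathcal T$ halts, some nonempty finite action has only good points. Otherwise, in every finite action at least a fraction $\lambda$ of the points are not good.*

Those papers state the result for *subgroup tests*, which are probability distributions on finitely many conditions on the stabilizer of a point. To obtain the form above, let $K$ contain all the nontrivial words queried, and let $\mathcal A$ consist of the patterns that pass every condition of positive probability. The fraction of points that are not good is then at least the probability of failing the test.

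**Types, labels, and colors.** The *template* is the graph with vertices $0$, $s'$, and $s''$ for $s\in S$, formed by the triangles $0,s',s''$. Its vertices are called *types*. The letter $s$ corresponds to the walk $0\to s'\to s''\to0$, and $s^{-1}$ to the reverse walk. A word $\omega$ thus gives a closed walk of length $3|\omega|$.

A *label* is a map $\ell:K\to\{0,1,2,3\}$ with $\ell^{-1}(0)\in\mathcal A$. A *basic color* is either a label, which has type $0$, or one of the types $s',s''$. A *color* is a basic color together with a *layer*, 1 or 2.

Enumerate the basic colors and assign the integer $k=2|S|\,4^j$ to the $j$th one. Let $t\in\{2,2|S|\}$ be the template degree of its type. Give its layer-1 color the *nominal degree* $t+2k$, and its layer-2 color the nominal degree $t+k$. The nominal degrees $n_c$ of all colors $c$ are distinct. Put $D=1+\max_cn_c$.

**Model graphs.** Suppose an action on a finite nonempty set $\Omega$ has only good points. For each $\omega\in K$, give the value $0$ to its fixed points and properly color its other cycles with $1,2,3$. This assigns a label to each point.

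Form a graph $\Gamma$ with one copy of $\Omega$ for each type, and with edges

$$
(x,0)\sim(x,s')\sim(x,s'')\sim(xs,0).
$$

Take three *sheets*, each consisting of $m$ disjoint copies of $\Gamma$. The first sheet is layer 1, and the other two form layer 2.

For each basic color that occurs, join its nodes in the first sheet to its nodes in each other sheet by the bipartite double cover of a simple $k$-regular graph. Choose that graph with all nontrivial adjacency eigenvalues at most $k-1$ in modulus. Since $k\ge8$ is even, this is possible for all large $m$ by Friedman's theorem [19]. That theorem gives such graphs, on every sufficiently large number of vertices, with the bound $2\sqrt{k-1}+1/2$.

We call the result a *model graph*. It is simple, and every node has the nominal degree of its color.

Its Laplacian has a computable spectral gap. Fix $s\in S$ and let $U$ be the set of nodes of type $s'$ in the first sheet. For a real vector $v$, let $\bar v$ be its mean on $U$. The double covers have Laplacian gap at least 1, so

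$$
\sum_{j\in U}(v_j-\bar v)^2\le v^\top Lv.
$$

The nodes of any given type and sheet are matched to $U$ by edge-disjoint paths of length at most 3. Their contribution to $\sum_j(v_j-\bar v)^2$ is therefore at most $8v^\top Lv$. There are $3(2|S|+1)$ such classes. Hence the graph is connected, and its gap is at least $2\gamma$, where

$$
\gamma=\frac1{48(2|S|+1)}.
$$

**Expressions.** A *colored network* is any network with indegrees at most $D$ in which some nodes, each of indegree at least 1, have been given a color. Let $\Pi_c$ project onto the nodes of color $c$. Let $\Delta^+$ be diagonal, with entries $1/d_j$ on colored nodes and $0$ elsewhere.

An *expression* is a rational polynomial in $A$, $\Delta^+$, and the $\Pi_c$. It is *null* if it vanishes on every model graph.

**Proposition S1.** *One can compute a null expression $Q$ and a rational $C>0$ such that, if $\mathcal T$ does not halt, every colored network satisfies*

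$$
\sum_{j\ {\rm colored}}L_{jj}\le C\operatorname{tr}(QL).
$$

The factor $L$ is forced on us by the neutral phase mode. The proof first builds nonnegative traces of this form, and then rounds the network to a permutation action. For a colored node, put $u_j=L_{jj}/d_j\in[0,1]$.

**Two rules for building traces.** Below, $\Pi$ and $\Pi'$ are sums of distinct color projections. Call an expression *crossing* if it is a linear combination of products, each containing a factor $\Pi A\Pi'$ with $\Pi\Pi'=0$.

*Rule 1. If $W$ is crossing and $Z$ is null, then $\operatorname{tr}(WZ)=\operatorname{tr}(QL)$ for an explicit null $Q$.*

Indeed, $\Pi A\Pi'=-\Pi L\Pi'$, and therefore

$$
\operatorname{tr}(W_1\Pi A\Pi'W_2Z)=-\operatorname{tr}(\Pi'W_2ZW_1\Pi\,L).
$$

*Rule 2. Let $W=\Pi W\Pi$ be crossing and entrywise nonnegative. Suppose that $W-\Pi$ and $\Pi A\Pi$ are null. Then an explicit null $Q$ satisfies*

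$$
\operatorname{tr}(QL)\ge\sum_{i:\,\Pi_{ii}=1}\varphi_i+\sum_{i\ne j}W_{ij}W_{ji},\qquad
\varphi_i=u_i(W_{ii}-1)^2+(1-u_i)W_{ii}^2. \tag{S5}
$$

To prove this, put $Z=W-\Pi$ and $B=\Pi\Delta^+A\Pi$, both of which are null. We have

$$
\operatorname{tr}(Z^2\Delta^+L)=\operatorname{tr}Z^2-\operatorname{tr}(Z^2B).
$$

By Rule 1, we may add $\operatorname{tr}(W^2B)$. The total is

$$
\operatorname{tr}Z^2+2\operatorname{tr}(WB)-\operatorname{tr}B.
$$

Now use $\operatorname{tr}(WB)\ge\sum_iW_{ii}B_{ii}$ and $B_{ii}=1-u_i$. Equation (S5) follows from the identity

$$
(x-1)^2+(2x-1)(1-u)=u(x-1)^2+(1-u)x^2.
$$

**The tests.** We treat each layer separately. Within a layer, let $\Pi_a$ project onto the nodes of type $a$, and $\Pi_\ell$ onto those of label $\ell$. If $\omega$ gives the template walk $a_0,\dots,a_n$, put

$$
W_\omega=\Pi_{a_0}A\Pi_{a_1}\cdots A\Pi_{a_n},
$$

and let $\overline W_\omega$ correspond to the reverse walk. On the type-0 nodes of a model graph, these are the permutation matrix of $\omega$ and its transpose. A model graph has no edges within a type in one layer. The rules therefore apply as follows.

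- **(T1)** For each ordered template edge $(a,a')$, apply Rule 2 to $W=\Pi_aA\Pi_{a'}A\Pi_a$ and $\Pi=\Pi_a$.
- **(T2)** If $\ell(\omega)=0$, apply Rule 2 to $W=\frac12\Pi_\ell(W_\omega+\overline W_\omega)\Pi_\ell$ and $\Pi=\Pi_\ell$. Also apply Rule 1 to $\operatorname{tr}[\Pi_\ell W_\omega(\Pi_0-\Pi_\ell)\overline W_\omega]$, in which $\Pi_\ell W_\omega(\Pi_0-\Pi_\ell)$ is null.
- **(T3)** If $\ell(\omega)\ne0$, apply Rule 1 to $\operatorname{tr}[\Pi_\ell W_\omega\Pi_\ell\overline W_\omega]$, in which $\Pi_\ell W_\omega\Pi_\ell$ is null.

Let $Q$ be the sum of the resulting expressions over both layers, and put $\mathcal E=\operatorname{tr}(QL)$. Every term supplied by the tests is nonnegative, and their sum is at most $\mathcal E$. All constants in $O(\cdot)$ below are computable from $S$, $K$, and $\lambda$.

**Rounding to matchings.** Call a colored node *active* if $u_i\ge1/2$. Since

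$$
\varphi_i=(W_{ii}-u_i)^2+u_i(1-u_i),
$$

an inactive colored node has $\varphi_i\ge u_i/2$ in (T1). Hence

$$
\sum_{i\ {\rm colored,\ inactive}}u_i\le2\mathcal E. \tag{S6}
$$

Fix a layer and a template edge $\{a,a'\}$. For $i$ of type $a$ and $j$ of type $a'$, put $b_{ij}=A_{ij}A_{ji}$. The matrix in (T1) satisfies

$$
W_{ii}=\sum_jb_{ij},\qquad W_{ii'}W_{i'i}\ge\sum_jb_{ij}b_{i'j}.
$$

Using both orientations of the edge, we obtain

$$
\sum_j\sum_{i\ne i'}b_{ij}b_{i'j}\le\mathcal E,\qquad
\sum_i\sum_{j\ne j'}b_{ij}b_{ij'}\le\mathcal E. \tag{S7}
$$

Call $i$ and $j$ *partners* if $b_{ij}\ge1/4$. There are three kinds of defect, and each occurs $O(\mathcal E)$ times.

1. *A pair of partners in which one member has a second partner.* Each such pair contributes at least $1/16$ to one of the sums in Eq. (S7).
2. *An inactive node with a partner.* Such a node has $\varphi\ge\frac12(\frac14)^2$.
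3. *An active node with no partner.* For such a node $i$, put $x=\sum_jb_{ij}$. If $x\le1/2$, then $\varphi_i\ge1/8$. If $x\ge1/2$, then $\sum_{j\ne j'}b_{ij}b_{ij'}\ge x^2-x/4\ge1/8$. The same argument applies to nodes of type $a'$.

Keep the pairs of active partners in which neither member has another partner. They form a matching that covers all but $O(\mathcal E)$ active nodes of the two types. If the layer has $N$ active nodes of type 0, it therefore has $N+O(\mathcal E)$ active nodes of each other type.

**Rounding to an action.** Suppose $N>0$. For each $s\in S$, following the three matchings around its triangle gives an injective partial map on the $N$ active nodes of type 0. It is defined on all but $O(\mathcal E)$ of them. Extend each of these maps to a permutation. This gives an action of the free group.

Fix $\omega\in K$. By injectivity, for all but $O(\mathcal E)$ starting nodes $i$, the walk of $\omega$ follows the matchings and ends at $j=i\omega$. For these nodes,

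$$
(W_\omega)_{ij}(\overline W_\omega)_{ji}\ge4^{-3|\omega|}. \tag{S8}
$$

Let $\ell$ be the label of $i$. There are three ways in which it can describe the action of $\omega$ incorrectly.

- If $\ell(\omega)\ne0$ but $j=i$, the product (S8) occurs in the trace (T3).
- If $\ell(\omega)=0$ and $j$ has a label other than $\ell$, it occurs in the second trace of (T2).
- If $\ell(\omega)=0$ and $j\ne i$ has label $\ell$, one quarter of it occurs in the term $W_{ij}W_{ji}$ of (T2).

Distinct starting nodes contribute distinct terms. Thus all but $O(\mathcal E)$ nodes satisfy

$$
\{\omega\in K:i\omega=i\}=\ell^{-1}(0)\in\mathcal A,
$$

and these nodes are good. If $\mathcal T$ does not halt, it follows that $\lambda N=O(\mathcal E)$. This bound is trivial when $N=0$.

There are therefore $O(\mathcal E)$ active nodes in each layer. Together with Eq. (S6) and $L_{jj}\le Du_j$, this proves Proposition S1. ∎

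**Completion of the proof of Theorem 3.** Let $\mathcal D$ consist of $0$ and the nominal degrees. Let $e_c$ be the Lagrange polynomial equal to 1 at $n_c$ and to 0 at the other points of $\mathcal D$. Obtain $\widetilde Q(X,Y)$ from $Q$ by the substitutions

$$
A\mapsto Y,\qquad \Pi_c\mapsto e_c(X),\qquad \Delta^+\mapsto\sum_c\frac{e_c(X)}{n_c}.
$$

Define

$$
P=1-2\sum_ce_c(X)+2C\,\widetilde Q,\qquad
q(d)=\prod_{n\in\mathcal D}\frac{(d-n)^2}{\delta^2},
$$

where the rational $\delta\in(0,1/4]$ is chosen next.

Consider a network whose indegrees all lie within $\delta$ of $\mathcal D$. Give color $c$ to the nodes with indegree near $n_c$, and leave those with indegree near 0 uncolored. Then

$$
\Big\|P(\Delta,A)-\Big(I-2\sum_c\Pi_c+2CQ\Big)\Big\|_\infty\le C_5\delta,
$$

where $C_5$ is computable and independent of $\delta$ and of the network. Choose $\delta$ with $C_5\delta\le1/4$. Choose a rational $\mu>0$ small enough for Lemma 1 and for Lemma 2, with the above $D$ and $\gamma$ and with $R=3$. Take the oscillator of Theorem 1, and put $\kappa=\mu\gamma/2$. None of these choices depends on knowing whether $\mathcal T$ halts.

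*Suppose $\mathcal T$ halts.* Then model graphs of arbitrarily large size exist. On each of them, $q(d_j)=0$ and $P(\Delta,A)=-I$, so $J=L$. This matrix is symmetric, and its nonzero eigenvalues $\nu$ are at least $2\gamma$. For $\operatorname{Re}\zeta\ge-\gamma$,

$$
\Big|\frac{\zeta}{\zeta+\nu}\Big|\le1+\frac{\nu}{\nu-\gamma}\le3.
$$

Lemma 2 gives $\Lambda\le-\log(1+\mu\gamma)\le-\kappa$.

*Suppose $\mathcal T$ does not halt.* Take any network. If some indegree is farther than $\delta$ from $\mathcal D$, then $q(d_j)>1$ and $\Lambda>0$. Otherwise, Proposition S1 and Eq. (S3) give

$$
\operatorname{tr}[P(\Delta,A)L]\ \ge\ \operatorname{tr}L-2\sum_{j\ {\rm colored}}L_{jj}+2C\operatorname{tr}(QL)-\tfrac12\operatorname{tr}L\ \ge\ \tfrac12\operatorname{tr}L.
$$

If $\operatorname{tr}L>0$, Lemma 1 gives $\Lambda>0$. If $\operatorname{tr}L=0$, the nodes are decoupled and $\Lambda\ge0$. ∎
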